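# How far the Berry–Esseen bound for Student's statistic extends to a nonzero mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a population with mean zero, Bentkus and Götze bounded the error of the normal approximation to Student's statistic by $c\beta_3/(\sigma^3\sqrt N)$. We show that at noncentrality $\lambda$ the bound holds with the extra factor $(1+|\lambda|)^{3/2}$, and that in the worst case no centering and scaling gives a better order. For each population with a third moment and at least three values, we find the distance from the statistic to the set of all normal laws, uniformly in $\lambda$, up to constant factors and an additive term $N^{-1/2}$. For such a population the rate $N^{-1/2}$ persists at $\lambda=N^\gamma$, $0<\gamma<1/2$, if and only if the tails are $O(x^{-3/(1-\gamma)})$. It persists at a fixed nonzero mean if and only if the sixth moment is finite. These results come from a two-sided estimate which needs a nondegeneracy condition but no moments.

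*Key words and phrases.* Noncentral Student statistic, Berry–Esseen bound, lower bound, convergence rate.

## 1. Introduction and results

Let $X,X_1,\dots,X_N$, $N\ge2$, be i.i.d., and suppose that we observe $\mu+X_1,\dots,\mu+X_N$. Student's statistic of this sample is

$$T=\frac{\sqrt N(\mu+\overline X)}{\hat\sigma},\qquad \overline X=\frac1N\sum_{i=1}^NX_i,\qquad \hat\sigma^2=\frac1N\sum_{i=1}^N(X_i-\overline X)^2,$$

with $T=0$ when $\hat\sigma=0$. For the moment assume that $\mathbf EX=0$, $\sigma^2=\mathbf EX^2>0$ and $\beta_3=\mathbf E|X|^3<\infty$. The noncentrality is $\lambda=\sqrt N\mu/\sigma$.

Bentkus and Götze (1996) proved that for $\mu=0$ the distribution function of $T$ is within $c\beta_3/(\sigma^3\sqrt N)$ of $\Phi$. We ask how much of this survives when $\mu\ne0$. Our lower bounds allow any centering and any scale, since they concern

$$\rho_N(\mu)=\inf_{m\in\mathbf R,\ d>0}\ \sup_x\big|\mathbf P\{T<x\}-\Phi((x-m)/d)\big|.$$

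**THEOREM 1.1.** *The following statements hold with an absolute constant $c$.*

(i) *If $\mathbf EX=0$ and $0<\beta_3<\infty$, then for all $\mu$ and $N$,*

$$\sup_x|\mathbf P\{T<x\}-\Phi(x-\lambda)|\le c\,(1+|\lambda|)^{3/2}\frac{\beta_3}{\sigma^3\sqrt N}.$$

(ii) *For every $N\ge2$, $\lambda\in\mathbf R$ and $\beta\ge2$ there is an $X$ with $\mathbf EX=0$, $\sigma=1$ and $\beta_3\le\beta$ such that*

$$\rho_N(\lambda/\sqrt N)\ge c^{-1}\min\{1,\ (1+|\lambda|)^{3/2}\beta/\sqrt N\}.$$

The error can also be determined for each population separately. For $\mu\ne0$ let $b>0$ be the unique solution of

$$\frac{\sigma^6N}{\mu^2b^4}+N\,\mathbf E\min\{1,X^4/b^4\}=1,\tag{1.1}$$

and put

$$R=R_N(\mu)=N\,\mathbf E\min\{1,X^6/b^6\},\qquad R_N(0)=0.\tag{1.2}$$

**THEOREM 1.2.** *Let $\mathbf EX=0$ and $\beta_3<\infty$, and let the support of $X$ contain at least three points. There is a constant $C$, depending only on the law of $X$, such that for all $N\ge2$ and $\mu\in\mathbf R$,*

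$$C^{-1}\big(R_N(\mu)+N^{-1/2}\big)\le\rho_N(\mu)+N^{-1/2}\le C\big(R_N(\mu)+N^{-1/2}\big).$$

Both theorems rest on an estimate which does not require moments. We state it for two normalizations at once.

* **(I)** If $\mathbf EX=0$ and $0<\beta_3<\infty$, take $a=\sigma$ and $Y=X/(a\sqrt N)$.
* **(II)** For arbitrary $X$, follow Bentkus and Götze: let $a$ be the largest solution of $a^2=\mathbf EX^2\mathbf I\{X^2\le a^2N\}$, assume $a>0$, and take $Y=X\mathbf I\{X^2\le a^2N\}/(a\sqrt N)$.

In both cases $N\mathbf EY^2=1$. Put

$$\lambda=\sqrt N\mu/a,\qquad L=N\mathbf P\{X\ne a\sqrt N\,Y\}+N|\mathbf EY|+N\mathbf E|Y|^3 .$$

Then $L\ge N^{-1/2}$, and $cL$ is the Bentkus–Götze bound for $\mu=0$. Let $s\ge1$ be the unique number such that

$$s^{-2}+N\mathbf Eu^2=1,\qquad\text{where }u=\min\{1,|\lambda|Y^2/s\}.\tag{1.3}$$

Finally, define

$$R=N\mathbf Eu^3,\qquad v=N\mathbf E\min\{Y^2,s/|\lambda|\},\qquad \omega=N\operatorname{Var}\big(Y/s-\operatorname{sgn}(\lambda)\,u/2\big).$$

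Note that $R\le1$. Under (I) this definition of $R$ agrees with (1.2), with $b^2=\sigma^2Ns/|\lambda|$. Roughly, $s$ is the spread of $T$, and $u$ is the effect of one observation on $T/s$ through the denominator. The number $\omega$ is small when the fluctuations of the numerator and the denominator cancel.

**LEMMA 1.3.** (i) *If $|\lambda|L\le1/2$, then $\omega\ge1/4$.*

(ii) *Let $X$ have mean zero, belong to the domain of attraction of the normal law, and have at least three support points. Then $\liminf_{N\to\infty}\inf_\mu\omega>0$ under* (II), *and also under* (I) *if $\beta_3<\infty$.*

The next theorem is the main result.

**THEOREM 1.4.** *For every $\omega_0>0$ there is a constant $C=C(\omega_0)$ such that, under* (I) *or* (II), *the condition $\omega\ge\omega_0$ implies*

$$\sup_x\Big|\mathbf P\{T<x\}-\Phi\Big(\frac{x-\lambda/\sqrt v}{s\sqrt\omega}\Big)\Big|\le C(R+L)\tag{1.4}$$

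*and*

$$\rho_N(\mu)\ge C^{-1}R-L.\tag{1.5}$$

For $\mu=0$ we have $R=0$, and (1.4) gives Theorem 1.4 of Bentkus and Götze up to the values of the constants. By (1.5), the term $R$ that a nonzero mean adds to their bound is necessary for every population satisfying $\omega\ge\omega_0$.

**COROLLARY 1.5.** (i) *Let $X$ be as in Lemma* 1.3(ii) *and use* (II). *For any sequence $\mu_N$, we have $\rho_N(\mu_N)\to0$ if and only if $R\to0$.*

(ii) *If $\mathbf EX=0$, $0<\beta_3<\infty$ and $\lambda_N=O(N^{1/3})$, then $T-\lambda_N$ is asymptotically standard normal.*

(iii) *If $\lambda_N/N^{1/3}$ is unbounded, there is a fixed $X$ with $\mathbf EX=0$ and $0<\beta_3<\infty$ such that $\limsup\rho_N(\sigma\lambda_N/\sqrt N)>0$.*

**COROLLARY 1.6.** *Let $X$ be as in Theorem* 1.2.

(i) *Suppose that $|\lambda_N|\asymp N^\gamma$ with $0<\gamma<1/2$. Then $\rho_N(\mu_N)=O(N^{-1/2})$ if and only if $\mathbf P\{|X|>x\}=O(x^{-3/(1-\gamma)})$.*

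(ii) *If $\mathbf EX^6<\infty$, then $\sup_\mu\rho_N(\mu)=O(N^{-1/2})$. If $\mathbf EX^6=\infty$, then $\sqrt N\rho_N(\mu)\to\infty$ for every fixed $\mu\ne0$.*

**REMARK.** Some nondegeneracy assumption is needed. If $X$ has mean zero, takes two values and satisfies $\mu\mathbf EX^3=2\sigma^4$, then $R=O(N^{-1/2})$, but the limit law of $T$ is of $\chi^2$ type [Bentkus, Jing, Shao and Zhou (2007)]. Our estimates give no lower bound when $R$ is of smaller order than $L$, and the constant in (1.5) is not explicit.

The classical noncentral $t_{N-1}$ laws do not approximate $T$ better. Corollary 1.6(ii), applied to a normal $X$, puts all of them within $c/\sqrt N$ of normal laws. Hence Theorem 1.2 remains true if $\rho_N$ denotes the distance to their affine images.

The central case has been studied in detail. Giné, Götze and Mason (1997) characterized the populations with a standard normal limit. For each such population, Hall and Wang (2004) found the exact rate up to a term $O(N^{-1/2})$. Bounds with explicit constants are given by Shao (2005) and Pinelis (2011).

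The closest earlier work treats a fixed $\mu\ne0$. Bentkus, Jing, Shao and Zhou (2007) obtained the limit laws, including nonnormal ones when the fourth moment is infinite, and applied them to the power of the $t$-test. Pinelis and Molzon (2016) proved the rate $O(N^{-1/2})$ under a sixth moment and nondegeneracy. Thus, for fixed $\mu$, the first half of Corollary 1.6(ii) is theirs, and the second half is its converse. We know of no earlier lower bound like (1.5) in the noncentral case, and of no bound of the correct order between $\mu=0$ and fixed $\mu$.

The proof of (1.4) linearizes the event $\{T<x\}$ separately for each $x$, as is done in the central case by Shao (2005) and Pinelis (2011). It uses the randomized concentration method of Chen and Shao (2007). Lemma 2.3 is modeled on the lemma with the same number in Bentkus and Götze (1996). The idea of obtaining lower bounds by isolating a leading term comes from Hall (1982) and Hall and Barbour (1984).

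## 2. Proofs

We first derive everything else from Theorem 1.4. Changing the signs of $X$ and $\mu$ if necessary, we assume that $\lambda\ge0$, and we write $\kappa=\lambda/s$.

**PROOF OF LEMMA 1.3.** (i) Since $u\le\kappa Y^2$, we have $N|\operatorname{Cov}(Y,u)|\le\kappa L$ and $N(\mathbf Eu)^2\le\kappa^2/N\le\kappa^2L^2$. By (1.3),

$$\omega\ge s^{-2}(1-\lambda L-\lambda^2L^2/4)+(1-s^{-2})/4\ge1/4.$$

(ii) Consider any sequence with $N\to\infty$. By (i) we may assume that $\lambda>0$. We have $a\to\sigma\in(0,\infty]$. Put

$$X^*=a\sqrt N\,Y,\qquad b^2=a^2N/\kappa,\qquad g=\min\{X^{*2},b^2\}=b^2u.$$

Since $\mathbf Eu^2\le1/N$, we have $b\to\infty$, and so $g\to X^2$ pointwise. The variables $e_1=X^*/a$ and $e_2=g/\|g\|_2$ have unit $L^2$ norm, and

$$\omega=\operatorname{Var}\big(s^{-1}e_1-\tfrac12(1-s^{-2})^{1/2}e_2\big).$$

It therefore suffices to show that the covariance matrix of $(e_1,e_2)$ has a nonsingular limit. If $\mathbf EX^4<\infty$, this follows from $L^2$ convergence and the linear independence of $1,X,X^2$.

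Let $\mathbf EX^4=\infty$. Then $\|g\|_2\to\infty$, so $e_2\to0$ pointwise and hence weakly in $L^2$. Thus $\mathbf Ee_2\to0$. Also $\mathbf Ee_1\to0$, because $\mathbf EX=0$. It remains to show that $\mathbf Ee_1e_2\to0$. If $\sigma<\infty$, this holds because $e_1$ converges in $L^2$.

If $\sigma=\infty$, fix $\varepsilon\in(0,1)$. Where $X^*\ne0$, the ratio $e_2/|e_1|$ is proportional to $\min\{|X^*|,b^2/|X^*|\}$. The event that it lies in $[\varepsilon,1/\varepsilon]$ is therefore covered by two events of the form $\{x\le|X^*|\le x/\varepsilon^2\}$. The function $\mathbf EX^2\mathbf I\{|X|\le x\}$ varies slowly and equals $a^2\to\infty$ at $x=a\sqrt N$. Consequently

$$\sup_{x>0}\mathbf Ee_1^2\,\mathbf I\{x\le|X^*|\le x/\varepsilon^2\}\to0 .$$

By the Cauchy–Schwarz inequality, the two events contribute $o(1)$ to $\mathbf E|e_1e_2|$. Outside them $|e_1e_2|\le\varepsilon(e_1^2+e_2^2)$. Hence $\limsup\mathbf E|e_1e_2|\le2\varepsilon$. □

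**PROOF OF THEOREM 1.1.** (i) Use (I) and put

$$K=(1+\lambda)L+N\mathbf E\min\{\lambda Y^2,\lambda^2Y^4\}.$$

We show that the error is at most $cK$. This suffices, because $\min\{x,x^2\}\le x^{3/2}$. We may assume that $K$ is small, so that $\omega\ge1/4$. From the definitions,

$$R\le N\mathbf Eu^2=1-s^{-2}\le K,\qquad|\omega-1|\le3K,\qquad 0\le1-v\le N\mathbf EY^2\mathbf I\{\lambda Y^2>1\}.$$

The last inequality gives $1-v\le\sqrt\lambda L\le K$ and $\lambda(1-v)\le K$. So the normal law in (1.4) has mean $\lambda+O(K)$ and variance $1+O(K)$, and the claim follows.

(ii) Put $\Lambda=\min\{\lambda,\sqrt N\}$, and let $\Lambda_0\ge2$ be a large absolute constant.

Suppose first that $\Lambda\ge\Lambda_0$. The number $r=\min\{1,\Lambda^{3/2}\beta/\sqrt N\}$ has the order of the required bound, and $r\ge\Lambda/\sqrt N$. Let $X$ be symmetric, with

$$\mathbf P\{X=0\}=1/2,\qquad \mathbf P\{X^2=N/\Lambda\}=r/(4N),$$

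and with the remaining mass at $\pm x_0$, where $x_0$ is chosen so that $\sigma=1$. Since $\Lambda\le N/2$, we have $x_0^2\le2$. Therefore

$$\beta_3\le\sqrt2+\tfrac14r\sqrt N\Lambda^{-3/2}\le\beta,\qquad L\le2r/\Lambda,\qquad s^2\le1+\lambda^2\mathbf EX^4/N\le4\lambda^2/\Lambda^2 .$$

It follows that $u\ge1/2$ when $X^2=N/\Lambda$, so $R\ge r/32$. Symmetry gives $\operatorname{Cov}(Y,u)=0$, and the atom at zero gives $\operatorname{Var}u\ge\mathbf Eu^2/2$. Thus $\omega\ge1/8$, and (1.5) yields $\rho_N\ge r/c$ if $\Lambda_0$ is large enough.

If $\Lambda<\Lambda_0$, then $\lambda$ or $N$ is bounded, and it suffices to obtain the order $\min\{1,\beta/\sqrt N\}$. Let $X$ have mean zero and take the values $\beta$ and $-1/\beta$. Then $\sigma=1$ and $\beta_3\le\beta$. The statistic $T$ is a function of a binomial variable with variance at most $N/\beta^2$. By Chebyshev's inequality it has an atom of mass at least $c^{-1}\min\{1,\beta/\sqrt N\}$, and $\rho_N$ is at least half of that mass. □

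**PROOF OF THEOREM 1.2.** For large $N$, combine Theorem 1.4 under (I) with Lemma 1.3(ii). For bounded $N$ the statement holds because $R\le1$ and $\rho_N\le1$. □

**PROOF OF COROLLARY 1.5.** (i) For a mean-zero law in the domain of attraction of the normal law, it is standard that $L\to0$ under (II). Apply Theorem 1.4 and Lemma 1.3(ii).

(ii) The quantity $K$ in the proof of Theorem 1.1 tends to zero by dominated convergence.

(iii) Put $x_k=2^{-k}N_k^{1/3}$. Choose $N_k\ge2N_{k-1}$ growing so fast that

$$N_k/(|\lambda_{N_k}|x_k^2)\to0,\qquad N_k\max_{j<k}x_j^4/x_k^4\to0 .$$

Let $X$ be symmetric, with $\mathbf P\{|X|=x_k\}=1/(4N_k)$ and the remaining mass at zero. Then $\beta_3<\infty$. At $N=N_k$ and $b=x_k$, the left side of (1.1) is at most $1/2+o(1)$. For large $k$ the solution of (1.1) is therefore smaller than $x_k$, and $R\ge1/4$. Apply Theorem 1.2. □

**PROOF OF COROLLARY 1.6.** Let $\sigma=1$. By Theorem 1.2 we may replace $\rho_N$ by $R$. We have $b^2=N/\kappa\ge N/\lambda$, and the Cauchy–Schwarz inequality gives

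$$1-s^{-2}=N\mathbf Eu^2\le(N\mathbf Eu)^{1/2}R^{1/2}\le(\kappa R)^{1/2}.\tag{2.1}$$

(i) Put $p=3/(1-\gamma)<6$. The tail condition implies $R=O(Nb^{-p})=O(N^{-1/2})$. Conversely, let $R=O(N^{-1/2})$. Then $\kappa R\to0$, so (2.1) gives $s\to1$ and $b\asymp N^{(1-\gamma)/2}$. The tail condition follows from $N\mathbf P\{|X|>b\}\le R$ and monotonicity.

(ii) By (1.1), $b\to\infty$ and $N=O(b^4)$, uniformly in $\mu$. If $\mathbf EX^6<\infty$, this gives $R\le N\mathbf EX^6/b^6=O(N^{-1/2})$.

Now fix $\mu\neq0$ and suppose that $R=O(N^{-1/2})$ along a subsequence. By (2.1), $1\le\kappa^2/(\mu^2N)+(\kappa R)^{1/2}$. Hence $\sqrt N=O(\kappa)$, that is, $b^2=O(\sqrt N)$. So $\mathbf E\min\{X^6,b^6\}=b^6R/N$ stays bounded along the subsequence, and $\mathbf EX^6<\infty$. □

We turn to Theorem 1.4. From now on, constants $c$ depend only on $\omega_0$. We use two classical results [see Petrov (1975), Chapters IV and V].

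* **(A)** *Nagaev's inequality.* If $U$ is a sum of $N$ i.i.d. centered copies of $w$ and $d^2=\mathbf EU^2>0$, then $|\mathbf P\{U<x\}-\Phi(x/d)|\le cN\mathbf E|w|^3/(d+|x|)^3$.
* **(B)** If the row sums of an infinitesimal array $(w_{ni})$ with independent entries in each row converge in law to a normal law, possibly degenerate, then $\sum_i\mathbf P\{|w_{ni}|>\varepsilon\}\to0$ for every $\varepsilon>0$.

Since $R\le1$, both assertions of the theorem are trivial unless $L\le c_0$, where $c_0=c_0(\omega_0)$ is as small as we wish.

Replace $X$ by $a\sqrt N\,Y\mathbf I\{|Y|\le1\}$ and $Y$ by $Y\mathbf I\{|Y|\le1\}$, keeping the numbers $\lambda,s,L$. The law of $T$ changes by at most $L$ in total variation. The quantities $R$ and $\omega$ change by at most $cL$, and $v$ changes by at most $L/\max\{1,\kappa\}$. The new $v$ is at least $1/2$ by Lemma 2.1 below, so $\lambda/\sqrt v$ changes by at most $csL$. Thus the normal distribution function in (1.4) changes by at most $cL$. After halving $\omega_0$, it suffices to prove (1.4) and $R\le c(\rho_N+L)$ when $X=a\sqrt N\,Y$ and

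$$\begin{gathered}|Y|\le1,\qquad 1-L\le N\mathbf EY^2\le1,\qquad N|\mathbf EY|\le L,\qquad N\mathbf E|Y|^3\le L,\\ N^{-1/2}\le L\le c_0,\qquad s\ge1,\qquad N\mathbf Eu^2\le1,\qquad\omega\ge\omega_0 .\end{gathered}\tag{2.2}$$

These conditions also give $\omega\le9/4$.

Put $q=\min\{Y^2,1/\kappa\}$, so that $u=\kappa q$ and $v=N\mathbf Eq$. A subscript $i$ marks the copy belonging to $X_i$. Write

$$\bar q=q-\mathbf Eq,\qquad w=\frac{Y-\mathbf EY}{s}-\frac{\kappa\bar q}{2v},$$

$$S=\sum Y_i,\qquad\eta=\sum\bar q_i,\qquad B=\sum(Y_i^2-q_i),\qquad U=\sum w_i,$$

and

$$H=(\eta+B-S^2/N)/v,\qquad D=\sqrt{1+H},\qquad Z=(\sqrt v\,T-\lambda)/s .$$

Then $\hat\sigma^2=a^2vD^2$. When $D>0$,

$$Z=\frac{S/s-\kappa(D-1)}{D},\qquad D-1=\frac H2-\frac{(D-1)^2}2,\qquad|D-1|\le|H|.\tag{2.3}$$

The nonlinearity of $Z$ will be measured by

$$M=L+L^{2/3}R^{1/3}\le2L+R.$$

The lower bound depends on the fact that $M=o(R)$ whenever $L=o(R)$.

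**LEMMA 2.1.** *Under* (2.2) *we have $1/2\le1-2M\le v\le1$ and*

$$\mathbf EB\le N\mathbf EY^2\mathbf I\{u=1\}\le M,\qquad N\mathbf Eq^2\le L,\qquad(1+\kappa)(N\mathbf Eq^2+N^{-1})\le cM,\tag{2.4}$$

$$|w|\le3,\qquad|\mathbf EU^2-\omega|\le cM,\qquad N\mathbf E|w|^3\le c(L+R),\qquad N\mathbf E|w\bar q|\le cM,\tag{2.5}$$

$$\mathbf E(1+U^2)\eta^2\le cN\mathbf Eq^2,\qquad\mathbf E(1+U^2)S^2\le c.\tag{2.6}$$

**PROOF.** Hölder's inequality gives $N\mathbf EY^2u\le L^{2/3}R^{1/3}$. This bounds both $N\mathbf EY^2\mathbf I\{u=1\}$ and $\kappa N\mathbf Eq^2$. The bounds on $v=N\mathbf EY^2-\mathbf EB$ follow when $c_0$ is small. Further, $q^2\le|Y|^3$, and $\kappa v=N\mathbf Eu\le\sqrt N$ gives $\kappa/N\le2L$. This proves (2.4).

The first three statements of (2.5) follow from $\kappa\bar q=u-\mathbf Eu$ and $|1/v-1|\le4M$. For the fourth,

$$N\mathbf E|w\bar q|\le N\|Y-\mathbf EY\|_3\|\bar q\|_{3/2}+\kappa N\mathbf Eq^2\le4L+M.$$

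Finally, i.i.d. centered pairs $(\alpha_i,\alpha_i')$ satisfy

$$\mathbf E\Big(\sum\alpha_i\Big)^2\Big(\sum\alpha_i'\Big)^2\le N\mathbf E\alpha_1^2\alpha_1'^2+3N^2\mathbf E\alpha_1^2\,\mathbf E\alpha_1'^2 .$$

Together with $|w|\le3$ and $|\mathbf ES|\le L$, this gives (2.6). □

**LEMMA 2.2 (Concentration).** *Assume* (2.2). *For $z\in\mathbf R$ put*

$$A=z\Big(1+\frac\eta{2v}\Big),\qquad\Delta=L+4(\kappa+|z|)(\eta^2+S^2/N).$$

*Then $\mathbf P\{|U-A|\le\Delta,\ |\eta|\le1/8\}\le c(L+R)$, uniformly in $z$.*

**PROOF.** We treat $z\ge0$; for $z<0$ the same argument applies to $-U$ and $-A$. Put

$$\zeta=1+|z|,\qquad\delta=C_1(L+R),\qquad J=\sum\min\{w_i^2,\delta^2\}.$$

For a large constant $C_1$ we have $\mathbf EJ\ge\mathbf EU^2-N\mathbf E|w|^3/\delta\ge\omega_0/2$. We may assume that $\delta\le1/4$. Since $\operatorname{Var}J\le\delta^2\mathbf EJ$, we have $\mathbf P\{J<\omega_0/4\}\le c\delta$. By (2.4) and (2.6),

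$$\mathbf E(1+U^2)\Delta\le c\zeta M,\tag{2.7}$$

so $\mathbf P\{\Delta>\zeta/4\}\le cM$. It remains to bound the probability of

$$\mathcal E=\{|U-A|\le\Delta\le\zeta/4,\ |\eta|\le1/8,\ J\ge\omega_0/4\}.$$

Consider the random nondecreasing function

$$h(x)=(1+x_+)\min\{(x-A+\Delta+\delta)_+,\ 2\Delta+2\delta\}.$$

On $\mathcal E$ we have $A\ge7z/8$. So for almost every $x\in[U-\delta,U+\delta]$,

$$h'(x)\ge1+x\ge1+A-\Delta-\delta\ge3\zeta/8.$$

Each product $w_i(h(U)-h(U-w_i))$ is nonnegative, and on $\mathcal E$ it is at least $(3\zeta/8)\min\{w_i^2,\delta^2\}$.

Let $U',\eta',S'$ be the sums without their first terms, and let $A_1,\Delta_1,h_1$ be formed from $\eta'$ and $S'$. Independence gives $\mathbf Ew_1h_1(U')=0$. Summing over $i$ and using symmetry, we obtain

$$\tfrac3{32}\,\omega_0\zeta\,\mathbf P(\mathcal E)\le\mathbf EUh(U)+N\mathbf E|w_1|\,|h(U')-h_1(U')|.\tag{2.8}$$

By (2.7), the first term on the right is at most $c(\zeta M+\delta)$. For the second we use

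$$|h(x)-h_1(x)|\le(1+|x|)\big(|z\bar q_1|+2|\Delta-\Delta_1|\big),$$

$$|\Delta-\Delta_1|\le4(\kappa+|z|)\big(\bar q_1^2+2|\bar q_1\eta'|+(Y_1^2+2|Y_1S'|)/N\big).$$

By independence, $|w|\le3$ and the Cauchy–Schwarz inequality, the second term is at most

$$c|z|N\mathbf E|w\bar q|+c(\kappa+|z|)(N\mathbf Eq^2+N^{-1})\le c\zeta M.$$

Dividing (2.8) by $\zeta$ completes the proof. □

For the lower bound we cannot discard the event $\{B>0\}$, whose probability may be of order $R$. We therefore compare $Z$ with the untruncated sum

$$W=\sum w_i^*=\frac Ss-\frac{\kappa(\eta+B)}{2v},\qquad w^*=\frac Ys-\frac{\kappa(Y^2-\mathbf Eq)}{2v}.$$

Note that $w^*=w+\mathbf EY/s$ whenever $q=Y^2$, and in particular whenever $u<1$.

**LEMMA 2.3.** *Assume* (2.2). *If $f$ is twice continuously differentiable and*

$$\|f\|=\sup_x(1+x^2)\big(|f(x)|+|f'(x)|+|f''(x)|\big)<\infty,$$

*then $|\mathbf Ef(Z)-\mathbf Ef(W)|\le c\|f\|M$.*

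**PROOF.** Let $\|f\|=1$. Since $\eta+B=\sum Y_i^2-v$, we have

$$\mathbf E(\eta+B)^2\le N\mathbf EY^4+(\mathbf EB)^2\le2M.$$

So the event $\Omega=\{|\eta+B|\le1/8,\ S^2\le N/8\}$ has probability at least $1-cM$. On $\Omega$ we have $|H|\le1/2$.

Put $V=S/s-\kappa H/2$ and $p=(D-1)/(D+1)$. On $\Omega$ we have $|p|\le|H|/2\le1/4$, and (2.3) gives

$$DZ=V+p\,\kappa H/2=V+p\,(S/s-V).$$

Every $x$ between $V$ and $DZ$ satisfies $|S/s-V|\le\frac43(|S|+|x|)$. Since $f'$ and $xf'(x)$ are bounded, the two expressions for $DZ$ give

$$|f(Z)-f(V/D)|\le c\min\{\kappa H^2,\ |H|(1+|S|)\}.$$

Use the first bound if $B\le|\eta|+S^2/N$, and the second otherwise. Since $V-W=\kappa S^2/(2vN)$, we get on $\Omega$

$$|f(Z)-f(W/D)|\le c\kappa(\eta^2+S^2/N)+cB(1+|S|).$$

The right side has expectation at most $cM$. This follows from (2.4) and

$$\mathbf EB(1+|S|)\le N\mathbf E(Y_1^2-q_1)\,\mathbf E(2+|S-Y_1|).$$

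Next put $g(x)=xf'(x)$, which is bounded and Lipschitz. Taylor's formula in $H$ gives, on $\Omega$,

$$\Big|f(W/D)-f(W)+\frac{\eta+B}{2v}\,g(W)\Big|\le c\big((\eta+B)^2+S^2/N\big).$$

The right side again has expectation at most $cM$. Also $\mathbf E|\eta+B|\mathbf I_{\Omega^c}\le cM$ by the Cauchy–Schwarz inequality, and $\mathbf E|Bg(W)|\le cM$. Only $\mathbf E\eta g(W)$ is left. Since $\bar q_1$ is centered and independent of $W-w_1^*$,

$$|\mathbf E\eta g(W)|=N\big|\mathbf E\bar q_1\big(g(W)-g(W-w_1^*)\big)\big|\le cN\mathbf E|\bar q|\min\{1,|w^*|\}.$$

The event $\{u<1\}$ contributes at most $cM$ by (2.5). On $\{u=1\}$ we have $|\bar q|\le Y^2$, and (2.4) applies. □

**PROOF OF THEOREM 1.4: THE UPPER BOUND.** We have $\mathbf P\{B>0\}\le N\mathbf P\{u=1\}\le R$. Hence the event $\{B=0,\ |\eta|\le1/8,\ S^2\le N/8\}$ has probability at least $1-R-cL$. On this event, (2.3) shows that $Z<z$ is equivalent to

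$$U+\frac{N\mathbf EY}s+(\kappa+z)\Big(\frac{S^2}{2vN}+\frac{(D-1)^2}2\Big)<A .$$

There $H^2\le8\eta^2+S^2/N$, so the left side differs from $U$ by at most $\Delta$. By Lemma 2.2,

$$|\mathbf P\{Z<z\}-\mathbf P\{U_z<z\}|\le c(L+R),\qquad\text{where }U_z=U-\frac{z\eta}{2v}.$$

Let $|z|\le z_0=\frac14(\omega_0/L)^{1/2}$ and $\zeta=1+|z|$. The variable $U_z$ is a sum of i.i.d. centered terms whose third absolute moments add up to at most $c(R+\zeta^3L)$. By Lemma 2.1, its variance $d_z^2$ satisfies

$$\omega_0/4\le d_z^2\le c,\qquad|d_z^2-\omega|\le c\zeta^2M.$$

Inequality (A) now gives $|\mathbf P\{U_z<z\}-\Phi(z/d_z)|\le c(R+L)$. Moreover,

$$|\Phi(z/d_z)-\Phi(z/\sqrt\omega)|\le c\zeta^3e^{-z^2/c}M\le cM.$$

We have shown that

$$|\mathbf P\{Z<z\}-\Phi(z/\sqrt\omega)|\le c(R+L)\tag{2.9}$$

for $|z|\le z_0$. Monotonicity extends this to all $z$, because $\Phi(-z_0/\sqrt\omega)\le cL$. Since $Z=\sqrt v\,(T-\lambda/\sqrt v)/s$ and $1-v\le2M$, we obtain (1.4). □

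**PROOF OF THEOREM 1.4: THE LOWER BOUND.** Suppose that no inequality $R\le c(\rho_N+L)$ holds under (2.2). Then there is a sequence of populations, means and sample sizes satisfying (2.2) along which

$$\rho_N+L=o(R).$$

Since $R\le1$, it follows that $L\to0$, $N\to\infty$ and $M=o(R)$.

Choose normal variables $G$, with means $m$ and variances $d^2$, whose Kolmogorov distance from $Z$ is $o(R)$. Integration by parts and Lemma 2.3 give, uniformly in $f$,

$$|\mathbf Ef(W)-\mathbf Ef(G)|\le\|f\|\cdot o(R).\tag{2.10}$$

*Step 1: we may assume that $R\to0$.* We have $\mathbf P\{B=0\}\ge(1-1/N)^N\ge1/4$, and $|W-U|\le L$ when $B=0$. Since $\mathbf EU^2\le c$, some fixed interval contains $W$ with probability at least $1/8$. By (2.10), a slightly larger interval eventually contains $G$ with probability at least $1/9$. Hence $m$ and $d$ are bounded.

Pass to a subsequence along which they converge. By (2.10), $W$ converges in law to a normal law, possibly degenerate. Its summands are infinitesimal, because $\mathbf P\{u=1\}\le1/N$ and $\mathbf Ew^2\le c/N$. By (B), $N\mathbf P\{|w^*|>\varepsilon\}\to0$ for every $\varepsilon>0$.

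Since $\kappa\mathbf Eq=\mathbf Eu\le N^{-1/2}$ and $1/2\le v\le1$, the positive and negative parts of $w^*$ satisfy

$$w^*_+\le|Y|+N^{-1/2},\qquad u/2\le\min\{1,w^*_-\}+|Y|+N^{-1/2}.\tag{2.11}$$

Also $N\mathbf P\{|Y|>\varepsilon\}\le L/\varepsilon^3\to0$. Thus $N\mathbf P\{u>\varepsilon\}\to0$ for every $\varepsilon>0$. As $R\le\varepsilon+N\mathbf P\{u>\varepsilon\}$, we conclude that $R\to0$.

*Step 2: the leading term.* By (2.9), the law of $G$ is within $O(R)$ of the centered normal law with variance $\omega$. Comparing the distribution functions at $0$ and $1$ gives

$$|m|+|d^2-\omega|=O(R).$$

Put $\chi(\tau)=N\mathbf E(e^{i\tau w^*}-1)$ for $|\tau|\le1$. Replacing $w^*$ by $w$ changes $\chi$ by at most $L+2R$. So (2.5) gives $\chi(\tau)=-\omega\tau^2/2+O(R)$. Further,

$$\mathbf Ee^{i\tau W}=(1+\chi(\tau)/N)^N=\exp\{\chi(\tau)+O(1/N)\},$$

and $1/N+R^2=o(R)$. Therefore, uniformly in $|\tau|\le1$,

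$$\frac{\mathbf Ee^{i\tau W}}{\mathbf Ee^{i\tau G}}-1=\chi(\tau)-im\tau+\frac{d^2\tau^2}2+o(R).\tag{2.12}$$

*Step 3: a test function which removes $m$ and $d$.* Let $\psi$ be the square of the characteristic function of a smooth even density supported in $[-1/4,1/4]$. Then $\psi$ decreases rapidly at infinity, and $0\le\psi(x)<1$ for $x\ne0$. Put

$$F(x)=(1-\psi(x))^2-x^3\psi(x).$$

We have $F(x)=-x^3+O(x^4)$ at the origin. Also $F>0$ on $(-\infty,0)$, and $F(x)\to1$ as $x\to-\infty$. Hence, with an absolute constant $c_1>0$,

$$F(x)\ge c_1\min\{1,x_-^3\}-x_+^3 .$$

By (2.11), there is an absolute constant $c_2>0$ such that

$$N\mathbf EF(w^*)\ge c_2R-cL.\tag{2.13}$$

On the other hand, $F(x)-1=\int e^{i\tau x}k(\tau)\,d\tau$ for a smooth function $k$ supported in $[-1,1]$. The identities $F(0)=F'(0)=F''(0)=0$ give

$$F(x)=\int(e^{i\tau x}-1)k(\tau)\,d\tau,\qquad\int\tau k(\tau)\,d\tau=\int\tau^2k(\tau)\,d\tau=0 .$$

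Take

$$f(x)=\int e^{i\tau x}\,\frac{k(\tau)}{\mathbf Ee^{i\tau G}}\,d\tau .$$

The norms $\|f\|$ are bounded along our sequence, because $m$ and $d$ are bounded. Multiply (2.12) by $k(\tau)$ and integrate. The terms containing $m$ and $d$ vanish, and we obtain

$$\mathbf Ef(W)-\mathbf Ef(G)=N\mathbf EF(w^*)+o(R).$$

The left side is $o(R)$ by (2.10). Since $L=o(R)$, this contradicts (2.13). □
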